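# Universal charge fluctuations in log-gas systems with unequal charges of both signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macroscopic electrostatics predicts the charge correlation $-1/\beta\pi^2(x-x')^2$ for every log-gas on a line which is in a conductive phase. We consider point particles with arbitrary integer charges of both signs, in the neutral grand canonical ensemble, at any fugacities and any temperature above collapse. No charge symmetry is assumed. It is proved that in every thermodynamic limit the smoothed charge obeys a central limit theorem at large scales, with the predicted variance. On a finite circle the same holds, to any given accuracy, at all dyadic scales apart from a number bounded independently of the size of the circle. At the scale of the whole circle we prove a central limit theorem for the potential at a point, and show that each limit law of a trigonometric charge statistic has the predicted Gaussian as a convolution factor.

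## 1. Introduction

A log-gas with finitely many species $\alpha$ is specified by their charges $e_\alpha$ and fugacities $z_\alpha>0$. On the circle $\mathbb T=\mathbb R/N\mathbb Z$, with chord length $d(x)=(N/\pi)|\sin(\pi x/N)|$, its neutral grand canonical ensemble is

$$
\frac1\Xi\,\mathbf 1\Big\{\sum_iq_i=0\Big\}\prod_\alpha\frac{z_\alpha^{n_\alpha}}{n_\alpha!}\;\mathcal B\;\prod_i dx_i,\qquad \mathcal B=\prod_{i<j}d(x_i-x_j)^{\beta q_iq_j}.\tag{1.1}
$$

Here $q_i$ is the charge of particle $i$, and $n_\alpha$ is the number of particles of species $\alpha$. **We assume throughout** that the $e_\alpha$ are nonzero integers, that both signs occur, and that

$$
0<\beta\max_{\alpha,\alpha'}(-e_\alpha e_{\alpha'})<1.\tag{1.2}
$$

For larger $\beta$ the weight is not integrable, so (1.2) is the whole range in which the system of point particles exists. After rescaling to the unit circle, $N\to\infty$ is the limit of infinite density.

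Forrester [1], following Jancovici and Forrester [2], rederived the universal correlations of Brézin and Zee [3] and Beenakker [4] from one hypothesis: at high density a log-gas in a conductive phase responds to external charges like an ideal conductor. The argument makes no reference to the composition of the gas. On the line it predicts that a slowly varying statistic $\sum q_if(x_i/L)$ has variance

$$
\mathcal V(f)=\frac1{2\pi^2\beta}\iint\Big(\frac{f(x)-f(x')}{x-x'}\Big)^2dx\,dx'.\tag{1.3}
$$

It leaves open which systems are conductive.

For one species there are central limit theorems on global scales [5,6], on mesoscopic scales [7] and in infinite volume [8]. Their proofs displace all particles in the same direction, and rely on the current which this produces. In a neutral gas that current vanishes to leading order.

For charges $\pm1$ with equal fugacities, the sine-Gordon transformation gives a positive measure. It has been used to construct the continuum model [9], and dual lattice models have been analysed at very high and very low temperature [10,11]. Without charge symmetry this measure is complex. Screening has then been proved by cluster expansions, for weakly coupled three-dimensional systems [12,13]. We know of no earlier proof of (1.3) for a neutral log-gas without charge symmetry, at any temperature.

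We show that every system (1.1) is conductive. For real $f\in C^2_c(\mathbb R)$ put $S_L(f)=\sum_iq_if(x_i/L)$, with $x_i\in(-N/2,N/2]$. Call an integer $j\in[0,\log_2N]$ *$\varepsilon$-exceptional* if, for some $L\in[2^j,2^{j+1})$, the law of $S_L(f)$ is at Lévy distance more than $\varepsilon$ from the centred Gaussian of variance $\mathcal V(f)$.

**Theorem 1.** *For each $f$ and $\varepsilon>0$, the number of $\varepsilon$-exceptional $j$ is bounded uniformly in $N$.*

The particle density is bounded (Lemma 5), so the marked point processes (1.1) have limit points as $N\to\infty$. We call these thermodynamic limits.

**Corollary.** *In every thermodynamic limit, $S_L(f)$ converges in law, as $L\to\infty$, to the centred Gaussian of variance $\mathcal V(f)$.*

Indeed, any finite set of scales which are $\varepsilon$-exceptional in the limit is also $\varepsilon$-exceptional for some finite $N$. For the circle as a whole we have the following.

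**Theorem 2.** *Let $N\to\infty$.*

*(i) $(\log N)^{-1/2}\sum_iq_i\log d(x_i)$ converges in law to the centred Gaussian of variance $1/\beta$.*

*(ii) For a real trigonometric polynomial $f$, the laws of $\sum_iq_if(2\pi x_i/N)$ are tight. Each limit point is the convolution of some probability measure with the centred Gaussian of variance*

$$
\frac1{2\pi^2\beta}\sum_k|k|\,\Big|\int_0^{2\pi}f(s)e^{iks}ds\Big|^2.\tag{1.4}
$$

Part (i) is the analogue for mixtures of the Keating–Snaith theorem [14], and (1.4) is formula (3.12) of [1].

Remark: We do not prove that the second factor in (ii) is trivial, so the largest scale could be one of the exceptional ones. Physically, that factor would describe contact potentials between coexisting macroscopic phases. The Corollary and part (i) have no exceptions.

The method is to freeze every species but one, and to supply the remaining species with antiparticles. The enlarged system is a symmetric plasma in an external field. By a correlation inequality it conducts at least as well as the same plasma without the field (Section 2). Consider a window of length $L$, and let $u$ be the geometric mean of the fugacities of particle and antiparticle, both of unit magnitude. The plasma conducts when $uL^{1-\beta/2}\gg1$ (Section 3), while no antiparticle actually appears when $u^2L\ll1$ (Section 4). These requirements are compatible when $\beta<1$, which (1.2) guarantees for the smallest charge. Section 5 turns this one-sided comparison into the theorems.

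## 2. Comparison with a symmetric plasma

Divide all charges by one of smallest magnitude and rescale $\beta$ accordingly. There is then a species of charge $1$, which we call *mobile*, and a species of rational charge $-s\le-1$. By (1.2),

$$
\theta:=\beta/2<1/2 .
$$

We take $N$ large. Positive constants $c,C$ may change from line to line and do not depend on $N$. On $\mathbb T$, $|x|$ denotes distance from $0$. Write

$$
G=-\log d,\qquad \sigma=\sum_iq_i\delta_{x_i},\qquad V=G*\sigma,\qquad (b,b')=\iint G(x-y)\,b(dx)\,b'(dy).
$$

An *external charge* is a smooth real density $b$ on $\mathbb T$. Its mass is $m(b)$, and it is *neutral* if $m(b)=0$.

Let $\mathcal F$ be the $\sigma$-field generated by the particles which are not mobile, and let $\tau$ be their charge distribution. By neutrality, $\mathcal F$ determines the number $n$ of mobile particles. Suppose $n\ge1$. For $m(b)=k\in\{0,\pm1\}$ put $w_b=e^{-\beta G*(\tau+b)}$, $w=w_0$, and

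$$
Z(b)=\frac{e^{-\beta(b,\tau)-\theta(b,b)}}{(n-k)!}\int\mathcal B(\mathbf x)\prod_{i=1}^{n-k}w_b(x_i)\,dx_i,\qquad \Lambda(b)=\frac{Z(b)}{Z(0)},\qquad\Psi=\log\Lambda .
$$

For neutral $h$,

$$
\Lambda(h)=e^{-\theta(h,h)}\,E\big[e^{-\beta(h,\sigma)}\,\big|\,\mathcal F\big].\tag{2.1}
$$

Thus an ideal conductor has $\Lambda(h)=1$.

Given a measurable $u$ with $0<u\le1$, we add antiparticles $y_j$ of charge $-1$ and fugacity $u^2$:

$$
\tilde Z(b)=\sum_{p\ge0}\frac{e^{-\beta(b,\tau)-\theta(b,b)}}{(n-k+p)!\,p!}\int\mathcal B(\mathbf x,\mathbf y)\prod_{i=1}^{n-k+p}w_b(x_i)\,dx_i\prod_{j=1}^p\frac{u(y_j)^2}{w_b(y_j)}\,dy_j .\tag{2.2}
$$

Put $\tilde\Lambda(b)=\tilde Z(b)/Z(0)$ and $\tilde\Psi=\log\tilde\Lambda$.

### 2.1 The effect of the antiparticles

Associate with $x$ the point $X=(N/2\pi)e^{2\pi ix/N}$, so that $d(x-y)=|X-Y|$. For $\zeta=x_0+i\eta$ with $\eta>0$, let $\omega_\zeta$ be the Cauchy density of centre $x_0$ and width $\eta$, wrapped onto $\mathbb T$. It is the harmonic measure seen from $X_\zeta=(N/2\pi)e^{2\pi i\zeta/N}$, and

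$$
G*\omega_\zeta(x)=-\log|X-X_\zeta|,\qquad\omega_\zeta*\omega_{\zeta'}=\omega_{\zeta+\zeta'},\qquad \omega_\zeta(x)\asymp\frac{\eta}{(\eta+|x-x_0|)^2}\quad(\eta\le N).\tag{2.3}
$$

Let $\mathcal A$ be the set of charges $\int\omega_\zeta\,\nu(d\zeta)$ of mass $0$ or $\pm1$, where $\nu$ is supported in $\operatorname{Im}\zeta\ge1$ and has total variation at most $2$. Define, in analogy with a Christoffel function,

$$
\kappa(y)=\inf_{\deg R\le n-1}\int\frac{w(x)|R(X)|^\beta}{w(y)|R(Y)|^\beta}\,\frac{(1+2d(x-y))^2}{d(x-y)^\beta}\,dx.\tag{2.4}
$$

The infimum is over polynomials with $R(Y)\ne0$, and $\kappa=\infty$ if $n=0$. The function $\kappa$ is $\mathcal F$-measurable and stationary.

**Lemma 1.** *For $b\in\mathcal A$ we have $0\le\tilde\Psi(b)-\Psi(b)\le\int u^2\kappa\,dy$.*

*Proof.* The term $p=0$ of (2.2) is $Z(b)$. For the others we refine the use of Cauchy's determinant in [15,16]. With $n'=n-k$,

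$$
\mathcal B(\mathbf x,\mathbf y)=\Big|\det\Big[1,X_i,\dots,X_i^{n'-1},\frac1{X_i-Y_1},\dots,\frac1{X_i-Y_p}\Big]_{i\le n'+p}\Big|^\beta .
$$

If $\deg R_j\le n'$, we may multiply the entries $1/(X_i-Y_j)$ by $R_j(X_i)/R_j(Y_j)$, since this adds a combination of the first $n'$ columns. Expand along the last $p$ columns and use the subadditivity of $t^\beta$:

$$
\mathcal B(\mathbf x,\mathbf y)\le\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\mathcal B(\mathbf x\setminus\{x_{i_1},\dots,x_{i_p}\})\prod_{j=1}^p\Big|\frac{R_j(X_{i_j})}{R_j(Y_j)(X_{i_j}-Y_j)}\Big|^\beta.\tag{2.5}
$$

For $b\in\mathcal A$, (2.3) gives $w_b(x)/w_b(y)\le(1+2d(x-y))^2w(x)/w(y)$. Integrate over $\mathbf x$, optimize over the $R_j$, and integrate over $\mathbf y$. The $p$th term is then at most $Z(b)(\int u^2\kappa)^p/p!$. ∎

### 2.2 A correlation inequality

Let $u\ge0$ be bounded and $m(b)\in\mathbb Z$. The symmetric plasma in the presence of $b$ has partition function

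$$
\Xi_u(b)=e^{-\theta(b,b)}\sum_{p'-p=m(b)}\frac1{p!\,p'!}\int\mathcal B(\mathbf x,\mathbf y)\,e^{-\beta(b,\sigma)}\prod_{i=1}^pu(x_i)\,dx_i\prod_{j=1}^{p'}u(y_j)\,dy_j ,
$$

where now $\sigma=\sum\delta_{x_i}-\sum\delta_{y_j}$. It is finite by (2.5). Put $\chi(b)=\Xi_u(b)/\Xi_u(0)$.

The sine-Gordon representation [9,16,17] states that

$$
\Xi_u(b)=\mathbf E\Big[\cos\phi(b)\,\exp\Big(2\int u\,{:}\cos\phi{:}\Big)\Big].
$$

Here $\phi$ is the sum of a constant uniform on $[0,2\pi)$ and an independent Gaussian field with covariance $\beta(G-N^{-1}\int G)$. For $\beta<1$ the integral has all exponential moments. It is the limit of the martingale obtained by truncating the Fourier series of $\phi$, and for the truncated field ${:}\cos\phi{:}$ is a positive multiple of $\cos\phi$.

So $\chi(b)=\langle\cos\phi(b)\rangle$ for a probability measure $\langle\cdot\rangle$. For neutral $h$, expanding $\chi(th)$ to second order gives

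$$
v(h):=\langle\phi(h)^2\rangle=\beta(h,h)-\beta^2E_u(h,\sigma)^2,\tag{2.6}
$$

where $E_u$ is expectation in the plasma. Thus $v$ is a nonnegative quadratic form, which measures the failure of the plasma to conduct. Moreover

$$
1-\tfrac12v(h)\le\chi(h)\le1,\qquad|\chi(b+h)-\chi(b)|\le v(h)^{1/2}.\tag{2.7}
$$

**Lemma 2.** *(i) $\chi(b)$ is nondecreasing in $u$, and $v(h)$ is nonincreasing in $u$.*

*(ii) The kernel $\tilde\Lambda(b+b')\chi(b-b')$ is positive semidefinite on $\{m(b)=0\}$, and also on $\{m(b)=\pm\frac12\}$.*

*Proof.* We use Ginibre's duplication [18]; part (i) is the inequality of Fröhlich and Park [19]. Work with truncated fields and then pass to the limit. Two independent copies of $\phi$ can be written as $\xi+\xi'$ and $\xi-\xi'$, where $\xi,\xi'$ are independent, with uniform constant terms and half the covariance. The product of the two interaction weights is $\exp(C\int u\cos\xi\cos\xi')$ with $C>0$. Expanding this exponential shows that, with this weight, the expectation of $F(\xi)F'(\xi')$ is a positive semidefinite form in real functions $F,F'$.

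Taking $F=F'=\sin\xi(b)\sin\xi(x)$ shows that $\cos\phi(b)$ and $\cos\phi(x)$ have nonnegative covariance, which gives (i). Taking $F=\cos2\xi(b)$ and $F'=\cos2\xi(b')$ shows that $\Xi_u(b+b')\Xi_u(b-b')$ is positive semidefinite when the masses all lie in $\mathbb Z$, or all lie in $\mathbb Z+\frac12$.

For (ii), suppose first that $w/u$ is smooth and positive. It is then a constant multiple of $e^{-\beta G*a}$, for some external charge $a$ of mass $-n$. Hence $\tilde Z(b)=Ce^{l(b)}\Xi_u(a+b)$ with $l$ linear. Apply the previous paragraph to $a/2+b$ and $a/2+b'$.

In general we approximate $w$ in (2.2), keeping $u$ and the exponential prefactor fixed. First truncate $w/u$ to $[1/M,M]$, and then approximate it boundedly and almost everywhere by smooth functions. Dominated convergence applies by (2.5) with $R_j=1$, because

$$
\iint(1+w(x))(1+1/w(y))\,d(x-y)^{-\beta}dx\,dy<\infty .
$$

Indeed, the singularities of $w$ and of $1/w$ lie at distinct points, and their exponents are less than $1$ by (1.2) and $s\ge1$. ∎

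The $2\times2$ minors give, for neutral $h$,

$$
\tilde\Psi(b+h)+\tilde\Psi(b-h)-2\tilde\Psi(b)\ge2\log\chi(h).\tag{2.8}
$$

For Gaussian sums over lattices, an inequality of this form is due to Regev and Stephens-Davidowitz [20]. Replacing $h$ by $th$ and letting $t\to0$, we see that the second derivative of $\tilde\Psi$ in the direction $h$ is at least $-v(h)$. So if $\nu$ is a probability measure on charges having the same mass as $b_0$,

$$
\tilde\Psi\Big(\int b\,\nu(db)\Big)\le\int\big[\tilde\Psi(b)+\tfrac12v(b-b_0)\big]\,\nu(db).\tag{2.9}
$$

The minor formed from $\frac12\omega_\zeta$ and $-\frac12\omega_{\zeta'}$ gives

$$
2\tilde\Psi\Big(\frac{\omega_\zeta-\omega_{\zeta'}}2\Big)+2\log\chi\Big(\frac{\omega_\zeta+\omega_{\zeta'}}2\Big)\le\tilde\Psi(\omega_\zeta)+\tilde\Psi(-\omega_{\zeta'}).\tag{2.10}
$$

## 3. The symmetric plasma on the circle

We now show that $v$ is small at large fugacity. The starting point is the Jack polynomial expansion of the partition function due to Fendley, Lesage and Saleur [21].

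**Lemma 3.** *Let $\beta<1$. For $p$ charges $+1$ at $X_i$ and $p$ charges $-1$ at $Y_i$ on the unit circle,*

$$
1-\theta\,E\Big|\sum_iX_i-\sum_iY_i\Big|^2\le Cp^{-c}.
$$

*Proof.* Let $J_\lambda$ be the Jack symmetric functions of parameter $1/\theta$, orthonormal in the Jack scalar product. We use three facts from [22, VI.10].

First, $\Pi:=\prod_{i,j}(1-X_i\bar Y_j)^{-\theta}=\sum_\lambda J_\lambda(X)\overline{J_\lambda(Y)}$.

Second, the $J_\lambda$ are orthogonal in the circular $\beta$-ensemble of $p$ points, with squared norms

$$
\mathcal N_\lambda=\prod_{(i,j)\in\lambda}\Big(1-\frac{1-\theta}{j+\theta(p-i)}\Big)
$$

if $\lambda$ has at most $p$ rows, and $\mathcal N_\lambda=0$ otherwise.

Third, $\sqrt\theta(\sum X_i)J_\lambda=\sum_\mu a_{\mu\lambda}J_\mu$, where $\mu$ is $\lambda$ with one box added and

$$
a_{\mu\lambda}^2=\prod_{\text{column}}\frac{b_\mu(\square)}{b_\lambda(\square)}\prod_{\text{row}}\frac{b_\lambda(\square)}{b_\mu(\square)},\qquad b_\lambda(\square)=1-\frac{1-\theta}{\text{arm}+1+\theta\cdot\text{leg}} .
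$$

The products run over the boxes of $\lambda$ in the column and in the row of the new box. The row factors are at most $1$. The column factors are $1+O((1+\text{leg})^{-2})$, with distinct legs. Hence $a_{\mu\lambda}^2\le C$.

The plasma consists of two independent circular ensembles weighted by $|\Pi|^2$. Its normalization is therefore $\mathcal Z=\sum\mathcal N_\lambda^2$; the convergence of this sum is checked below. Orthogonality gives

$$
\mathcal Z\,\theta E\Big|\sum X_i-\sum Y_i\Big|^2=2\sum_{\lambda,\mu}a_{\mu\lambda}^2\,\mathcal N_\mu(\mathcal N_\lambda-\mathcal N_\mu).
$$

In the Jack scalar product, multiplication by $\sqrt\theta\sum X_i$ and its adjoint satisfy the canonical commutation relation. This gives $\mathcal Z=\sum a_{\mu\lambda}^2(\mathcal N_\lambda^2-\mathcal N_\mu^2)$. The quantity to be bounded is thus exactly

$$
\mathcal Z^{-1}\sum_{\lambda,\mu}a_{\mu\lambda}^2(\mathcal N_\lambda-\mathcal N_\mu)^2 .
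$$

Let $\mathbb P(\lambda)=\mathcal N_\lambda^2/\mathcal Z$, $g_i=\lambda_i-\lambda_{i+1}$ and $h_i=\lambda_i+1+\theta(p-i)$. A box added in row $i\le p$ multiplies $\mathcal N_\lambda$ by $1-(1-\theta)/h_i$. A box can be added in row $i+1$ only if $g_i>0$. So the last display is at most

$$
Cp^{-2}+C\sum_{i=1}^p\frac{\mathbb P(g_i>0)}{(p-i+1)^2}.
$$

It suffices to prove $\mathbb P(g_i>0)\le Cp^{-c}$ for $i\ge p-\sqrt p$ and $p$ large.

The numbers $k_i=\lambda_i+p-i+1$ are distinct positive integers, and

$$
\mathcal N_\lambda^2\le\prod_i\Big(\frac{1+\theta(p-i)}{h_i}\Big)^{2-\beta}\le\prod_i\Big(\frac p{\theta k_i}\Big)^{2-\beta}.
$$

As $2-\beta>1$, summing over all finite sets of positive integers gives $1\le\mathcal Z\le\prod_k(1+(p/\theta k)^{2-\beta})\le e^{Cp}$. Let $\mathcal G=\{\lambda_{\lceil p/2\rceil}\le Ap\}$. Repeating the sum with an extra factor $B>1$ for each $k_i>Ap$ gives

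$$
\mathbb P(\mathcal G^c)\le B^{-p/2}\exp(Cp+CBA^{\beta-1}p).
$$

Choosing first $B$ and then $A$ large, we get $\mathbb P(\mathcal G^c)\le e^{-p}$.

Deleting a column of height $i$ is injective on $\{g_i>0\}$. It multiplies $\mathcal N_\lambda^2$ by at least $e^{H_i}$, where $H_i=\sum_{r\le i}1/h_r$. It preserves $\mathcal G$, and on $\mathcal G$ we have $H_i\ge c$ for $i\ge3p/4$. Hence, for $j\le p/4$ and any nonnegative integers $\gamma_i$,

$$
\mathbb P(\mathcal G,\ g_i=\gamma_i\text{ for }p-j<i\le p)\le e^{-c\sum\gamma_i}.
$$

Since $\lambda_{p-j+1}$ is the sum of these $g_i$, it follows that $\mathbb P(\mathcal G,\ \lambda_{p-j+1}>Cj)\le e^{-j}$.

Outside an event of probability $Ce^{-\sqrt p}$ we therefore have $h_{p-j+1}\le Cj$ for all $\sqrt p\le j\le p/4$. Then $H_i\ge c\log p$ for $i\ge p-\sqrt p$. One more column deletion gives $\mathbb P(g_i>0)\le p^{-c}+Ce^{-\sqrt p}$. ∎

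We return to $\mathbb T$. Let $\dot\omega_\zeta$ denote $\operatorname{Im}\zeta$ times the derivative of $\omega_\zeta$ with respect to $\zeta$ in any unit direction.

**Lemma 4.** *If $u\ge t(2\pi\omega_\zeta)^{1-\theta}$ outside a set $\mathcal E\subset\mathbb T$, then*

$$
v(\dot\omega_\zeta)\le C\min\big(1,\ t^{-c}+t\,\omega_\zeta(\mathcal E)^{1/2}\big).
$$

*Proof.* Let $M$ be a Möbius map onto the unit disk which sends $X_\zeta$ to $0$. On the circle,

$$
|M'|=2\pi\omega_\zeta,\qquad |M(X)-M(Y)|^2=|M'(X)M'(Y)|\,|X-Y|^2 .
$$

By overall neutrality, $M$ carries the plasma with fugacity $u$ to the one with fugacity $u|M'|^{\theta-1}$, and it preserves $\chi$ and $v$. It carries $\dot\omega_\zeta$ to a bounded multiple of a first harmonic, which after a rotation is $h=\pi^{-1}\cos\varphi\,d\varphi$. By (2.6),

$$
v(h)=\beta(1-\beta E_uS^2),\qquad S=\operatorname{Re}\Big(\sum X_i-\sum Y_i\Big).
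$$

In particular $v(h)\le\beta$, and we may assume $t\ge1$.

Take first the constant fugacity $t$. The weight of $p$ pairs is at most $(Ct^2)^p/p!$ by (2.5), and at least $(ct^2)^p/p!^2$ by Jensen's inequality. Consequently $Ep\le Ct^2$ and $P(p\le\sqrt t)\le Ce^{-ct}$. Lemma 3 and rotation invariance give $v(h)\le Ct^{-c}$.

Setting the fugacity to zero on the image of $\mathcal E$ conditions this plasma on an event whose complement has probability at most $Ct^2\omega_\zeta(\mathcal E)$. Since $\chi(\pm h)\le1$, we have $ES^4\le C$. The conditioning therefore lowers $ES^2$ by at most $Ct\,\omega_\zeta(\mathcal E)^{1/2}$. Now apply Lemma 2(i). ∎

## 4. The cost of an antiparticle

In this section $P$ is the ensemble (1.1), and $\mathsf n(I)$ is the number of particles in $I$. Our aim is a moment bound for $\kappa$.

**Lemma 5.** *We have $\Xi\le e^{CN}$ and $E\,\mathsf n(I)\le C|I|$.*

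*Proof.* Let $q_\pm$ be the largest magnitudes of the positive and of the negative charges. Any $k\ge1$ particles satisfy

$$
-\sum_{i<j}q_iq_j\le(k-1)q_+q_-.\tag{4.1}
$$

By induction it is enough to find a particle with $-q_i(Q-q_i)\le q_+q_-$, where $Q$ is the total charge. We may suppose that $q_-\le q_+$ and that some charge $-a<0$ is present. That particle serves if $Q+a\le q_+$. Otherwise $Q>q_+-q_-\ge0$, and any positive particle serves.

Let $G_1(x)=\int_0^1(r-|x|)_+r^{-2}dr$. The function $G-G_1$ is continuous and equals $1$ at $0$. Its nonconstant Fourier coefficients are nonnegative, since

$$
\hat G_1(k)=\int_0^1\frac{4\sin^2(kr/2)}{k^2r^2}\,dr\le\frac\pi{|k|}=\hat G(k).
$$

For a neutral configuration of $k$ particles, it thus contributes a factor at most $C^k$ to $\mathcal B$.

Next, $(r-|x-y|)_+$ is the measure of the set of arcs of length $r$ which contain both $x$ and $y$. Applying (4.1) in each such arc gives

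$$
\mathcal B\le C^k\prod_i\psi(g_i),\qquad \psi(g)=\min(g,1)^{-\beta q_+q_-},
$$

where the $g_i$ are the gaps between neighbouring particles. The largest gap has $\psi\le k$. So for any $r>0$ the configurations of $k$ particles contribute at most $NkC^ke^{rN}(\int_0^\infty e^{-rg}\psi(g)\,dg)^{k-1}$. A large $r$ gives $\Xi\le e^{CN}$.

The same bound with doubled fugacities gives $E2^{\mathsf n(\mathbb T)}\le e^{CN}$. Jensen's inequality and translation invariance finish the proof. ∎

Put $A=e^{-\beta V}$. Fix positive integers with $k_1=sk_2$, and let $k=k_1+k_2$. A *molecule* $\mathbf m=(\mathbf x,\mathbf y)$ is an ordered list of $k_1$ mobile particles and $k_2$ particles of the chosen species of charge $-s$. Writing $\mathcal X$ for the configuration, (1.1) gives for $F\ge0$

$$
E\sum_{\mathbf m\subset\mathcal X}F(\mathcal X\setminus\mathbf m,\mathbf m)=z_*\,E\int F(\mathcal X,\mathbf m)\,\mathcal B(\mathbf m)\prod_iA(x_i)\prod_jA(y_j)^{-s}\,d\mathbf m,\tag{4.2}
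$$

where $z_*$ is the product of the $k$ fugacities. Let $I_D=\{x\in\mathbb T:|x|\le D\}$.

**Lemma 6.** *There is a translation invariant event $\Omega\in\mathcal F$ with $P(\Omega)\to1$ and $E[\kappa(0)^c\mid\Omega]\le C$.*

*Proof.* **Step 1.** We show that $M_D=\int_{I_D}A\int_{I_D}A^{-1}$ satisfies

$$
EM_D^c\le CD^C\qquad(D\ge1).\tag{4.3}
$$

In (4.2) take $F=(k+\mathsf n(I_D))^{-k}\mathbf 1\{\mathbf m\subset I_D\}$, so that the left side is at most $1$. By neutrality we may replace $A$ on the right by $\bar A$, its ratio to its geometric mean over $I_D$. Jensen's inequality in all variables except $x_1,y_1$ bounds the integral of the weight from below by

$$
cD^{-C}\int_{I_D}\bar A\int_{I_D}\bar A^{-s}\ge cD^{-C}M_D .
$$

For the last step we used $\bar A^{-1}\le1+\bar A^{-s}$ and $\int_{I_D}\bar A^{-s}\ge|I_D|$. Hence $E[M_D(k+\mathsf n(I_D))^{-k}]\le CD^C$. Hölder's inequality and Lemma 5 give (4.3), with $c=1/(k+1)$.

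**Step 2.** Given $T\ge1$, call a mobile particle at $x$ *isolated* if $\sum d(x-x_l)^{-2}\le T^2$, the sum being over all other particles. Let $\mathcal U$ be the event that a given arc $J$ of length $2T$ contains no isolated particle. We show that $P(\mathcal U)\le CT^{-c}$, and may assume $T$ is large.

Let $t=T^\epsilon$, with $\epsilon$ small, and take $\lfloor T\rfloor$ disjoint cells of length $2$ in $J$. Call the cell with centre $x_0$ *open* if

$$
\int_{\rm cell}A\int_{\rm cell}A^{-1}\le t\qquad\text{and}\qquad\sum_l(1+|x_l-x_0|)^{-2}\le t .
$$

By (4.3) and Lemma 5, each cell is open with probability at least $1-Ct^{-c}$. So at least half the cells are open, with probability at least $1-Ct^{-c}$.

An open cell contains a set of measure at least $1$ on which $A^{\pm1}\le8\int_{\rm cell}A^{\pm1}$ and the distance to every particle is at least $c/t$. Call a molecule *admissible* if it lies in this set for one open cell and its members are at least $1/4k$ apart. For each open cell the admissible molecules have measure at least $c$, and their weight in (4.2) is at least $ct^{-k_1}$. After insertion their mobile members are isolated, since $Ct^3\le T^2$.

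Apply (4.2) with $F=\mathbf 1\{\mathcal X\in\mathcal U,\ \mathbf m\text{ admissible}\}$. Insertion cannot make an old particle isolated. On the left side, the mobile members of $\mathbf m$ are therefore exactly the isolated particles in $J$. The other members lie in the same cell, which holds at most $Ct$ particles. So the left side is at most $Ct^{k_2}$, and

$$
P(\mathcal U)\le Ct^k/T+Ct^{-c}\le CT^{-c}.
$$

**Step 3.** By (4.3) we can fix an integer $K$ so large that $M_*=\sum_{D=1,2,4,\dots}D^{2-K\beta}M_D$ has $EM_*^c\le C$. Let $1\le T\le N/4K$ and $I=I_{2KT}$. By Step 2, with probability at least $1-CT^{-c}$ there are $K$ isolated particles $x_1,\dots,x_K$ in $I_{KT}$.

In (2.4) choose the polynomial $R$ whose zeros are the other $n-K$ mobile particles. Then $w|R|^\beta$ is proportional to

$$
A_*(x)=A(x)\prod_{j\le K}d(x-x_j)^{-\beta}.
$$

We have $A_*\ge cT^{-K}A$ on $I$, and $A_*(x)\le C|x|^{-K\beta}A(x)$ outside $I$. We also have

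$$
\int_IA_*\le CT^K\int_IA .
$$

This holds pointwise at distance at least $1/8T$ from the $x_j$. Within $1/2T$ of $x_j$, isolation and $(\log d)''=-d^{-2}$ give $|(\log A_*)''|\le CT^2$. For $|x-x_j|\le1/8T$ it follows that $A_*(x)\le C[A_*(x+1/4T)+A_*(x-1/4T)]$, which covers the remaining points.

These three bounds and the Cauchy–Schwarz inequality give

$$
\Big(\int_I\kappa^{1/2}\Big)^2\le\int_IA_*^{-1}\int_IA_*\kappa\le CT^CM_* .
$$

Thus, for a suitable $C_1$,

$$
P\Big(\int_{I_{2KT}}\kappa^{1/2}>T^{C_1}\Big)\le CT^{-c}\qquad(1\le T\le N/4K).
$$

Let $\Omega=\{\int_{\mathbb T}\kappa^{1/2}\le(N/4K)^{C_1}\}$. Then $P(\Omega)\to1$, and conditionally on $\Omega$ the variable $\int_{I_1}\kappa^{1/2}$ has a power tail uniformly in $N$. Stationarity and Jensen's inequality give the lemma. ∎

## 5. Fluctuation formulas

From now on $P$ and $E$ are conditional on $\Omega$. This changes neither limit laws nor conditional laws given $\mathcal F$. It preserves translation invariance and the bound on the density.

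### 5.1 Choice of the fugacity

**Lemma 7.** *For each $1\le\ell\le N$ there is an $\mathcal F$-measurable $u$ such that*

$$
0\le\tilde\Psi(b)-\Psi(b)\le C\ell^{-c}\qquad(b\in\mathcal A),\tag{5.1}
$$

$$
E\,v(\omega_{x+i\eta}-\omega_{i\ell})\le C\ell^{-c}(1+|x|/\ell)^{1/2}\qquad(\ell\le\eta\le N),\tag{5.2}
$$

$$
E\log\chi\big(\tfrac12\omega_\zeta+\tfrac12\omega_{\zeta'}\big)\ge-C\qquad(\zeta,\zeta'\in\mathcal R_\ell),\tag{5.3}
$$

*where $\mathcal R_\ell=\{x+i\eta:|x|\le2\ell,\ \ell/2\le\eta\le2\ell\}$.*

*Proof.* Since $\theta<1/2$, we can fix $a$ with $1/2<a<1-\theta$. Put $\epsilon=a-1/2$, $\delta=1-\theta-a$, $r(y)=\ell+|y|$ and

$$
u=r^{-a}\min(1,r^\epsilon/\kappa).
$$

Then $u^2\kappa\le r^{-1-\epsilon}$, so Lemma 1 gives (5.1).

Let $\zeta=x+i\eta$ with $\ell\le\eta\le N$, and let $D=1+|x|/\eta$. By (2.3),

$$
r^{-a}\ge c\,\eta^\delta D^{-1}(2\pi\omega_\zeta)^{1-\theta}.\tag{5.4}
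$$

By Lemma 6, the set $\mathcal E=\{\kappa>r^\epsilon\}$ satisfies $E\,\omega_\zeta(\mathcal E)\le C\eta^{-c_0}$ for some $c_0>0$. If $D\le\eta^{\delta/2}$, apply Lemma 4 with $t=c\eta^{\min(\delta/2,\,c_0/4)}$. Otherwise use $v(\dot\omega_\zeta)\le C$. In both cases

$$
E\,v(\dot\omega_\zeta)\le C\eta^{-c}D^{1/2}.
$$

Integrate the seminorm $(Ev)^{1/2}$ along the path which rises from $\zeta$ to height $N$, crosses to $iN$, and descends to $i\ell$. This proves (5.2).

For (5.3), use (5.4) and Lemma 2(i) to lower $u$ to $c(2\pi\omega_{i\ell})^{1-\theta}\min(1,1/\kappa)$. Then apply the Möbius map of Lemma 4 at $i\ell$. Now $\Xi_u(0)\le C$, and the external charge has bounded density. Keeping only the term with a single antiparticle gives $\chi\ge c\int\min(1,1/\kappa)\,d\omega_{i\ell}$. Jensen's inequality and Lemma 6 conclude the proof. ∎

### 5.2 The free energy of a test charge

Extend the potential harmonically by $V(\zeta)=(\omega_\zeta,\sigma)$, and put

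$$
W(\zeta)=2\partial_\zeta V=\sum_iq_i\frac\pi N\cot\frac{\pi(x_i-\zeta)}N .
$$

**Lemma 8.** *With $\eta=\operatorname{Im}\zeta$,*

$$
E|\Psi(\pm\omega_\zeta)|\le C\qquad(1\le\eta\le N),\tag{5.5}
$$

$$
E|W(\zeta)|\le C/\eta\quad(2\le\eta\le N/2),\qquad E|W(\zeta)|\le C\log(4/\eta)\quad(\eta\le2).\tag{5.6}
$$

*Proof.* Suppose first that $1\le\eta\le2$, so that $|(\omega_\zeta,\omega_\zeta)|\le C$. Insert $e^{-\beta V(\zeta)}\le\int e^{-\beta V}d\omega_\zeta$ in the definition of $Z(\omega_\zeta)$. The integration variable becomes an $n$th mobile particle. So $\Lambda(\omega_\zeta)$ is at most $C$ times the $\omega_\zeta$-average of the conditional density of mobile particles, and $E\Lambda(\omega_\zeta)\le C$ by Lemma 5.

For the opposite sign, Hölder's inequality bounds $Z(-\omega_\zeta)$ by $C$ times the geometric mean, with respect to $\omega_\zeta(dy)$, of

$$
\frac1{(n+1)!\,w(y)}\int\mathcal B(\mathbf x,y)\prod_{i=1}^{n+1}w(x_i)\,dx_i .
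$$

By (2.5) this expression is at most $Z(0)\kappa(y)$. With Lemma 6, we get $E\,\Psi(\pm\omega_\zeta)_+\le C$ for both signs.

To increase the height, note that $\omega_{2i\ell}=\int\omega_{x+i\ell}\,\omega_{i\ell}(dx)$. By (2.9), (5.1) and (5.2), for $1\le\ell\le N/2$,

$$
\Psi(\pm\omega_{2i\ell})\le\int\Psi(\pm\omega_{x+i\ell})\,\omega_{i\ell}(dx)+\mathrm{err}_\ell,\qquad \mathrm{err}_\ell\ge0,\quad E\,\mathrm{err}_\ell\le C\ell^{-c}.\tag{5.7}
$$

The errors are summable under doubling of $\ell$. By stationarity, $E\,\Psi(\pm\omega_\zeta)_+\le C$ for all $1\le\eta\le N$. The negative parts are bounded by (2.10) with $\zeta=\zeta'$, together with (5.1) and (5.3). This proves (5.5).

Now let $h=\frac12(\omega_\zeta-\omega_{\zeta'})$, where $\zeta,\zeta'\in\mathcal R_\ell$ have heights in $[1,N]$. Then $(h,h)\le C$. From (2.1), (2.10), (5.1), (5.3) and (5.5),

$$
E\log_+E\big[e^{\pm\beta(h,\sigma)}\mid\mathcal F\big]\le C.\tag{5.8}
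$$

Jensen's inequality gives $E|V(\zeta)-V(\zeta')|\le C$, and the gradient estimate for harmonic functions gives the first part of (5.6). The second follows by integrating $E|W'(\zeta)|\le C/\eta$, which is a consequence of Lemma 5. ∎

Put $y_j(x)=\Psi(\omega_{x+i2^j})$, and let a bar denote the average with respect to $\omega_{i2^j}$. With $\varphi(y)=\sqrt{1+y^2}$, define for $2^{j+1}\le N$

$$
\delta_j=E\,\big|\overline{y_j}-y_{j+1}(0)\big|+E\big[\,\overline{\varphi(y_j)}-\varphi(\overline{y_j})\big].
$$

Both terms are nonnegative. By (5.7), the first is at most $Ey_j(0)-Ey_{j+1}(0)+C2^{-cj}$. Since $\varphi$ is $1$-Lipschitz, the second is at most the first plus $E\varphi(y_j(0))-E\varphi(y_{j+1}(0))$. The sums telescope, and (5.5) gives

$$
\sum_j\delta_j\le C.\tag{5.9}
$$

### 5.3 Proof of Theorem 1

Suppose that the number of exceptional $j$ is unbounded. By (5.9) there is a sequence of sizes $N$ and exceptional indices $j$ along which

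$$
\ell:=2^j\to\infty,\qquad \ell/N\to0,\qquad\delta_j\to0 .
$$

We write $o(1)$ for a quantity which tends to zero in probability along this sequence. We use the fugacity of Lemma 7, and put $\omega=\omega_{2i\ell}$.

For $\bar y$ in a bounded set,

$$
\varphi(y)-\varphi(\bar y)-\varphi'(\bar y)(y-\bar y)\ge c\min(|y-\bar y|,|y-\bar y|^2).
$$

Since $\overline{y_j}$ is tight, $\delta_j\to0$ therefore implies

$$
\int|y_j(x)-\Psi(\omega)|\,\omega_{i\ell}(dx)=o(1).\tag{5.10}
$$

Fix finitely many points $\zeta_k$ with $\operatorname{Im}\zeta_k>1$, and let $h=\sum t_k\omega_{\ell\zeta_k}$ with $\sum t_k=0$. By (5.2), $v(h)=o(1)$. Suppose the $t_k$ are small enough. Then for $|t|\le2$ the charge $\omega+th$ lies in $\mathcal A$, and by (2.3) it equals $\int\omega_{x+i\ell}\,p(x)\,\omega_{i\ell}(dx)$ with $0\le p\le2$. Hence (2.9), (5.1), (5.2) and (5.10) give

$$
\tilde\Psi(\omega+th)\le\tilde\Psi(\omega)+o(1).
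$$

Applying this with $-t$ and using (2.8) gives the reverse inequality. As $\tilde\Lambda(\omega)$ is tight, $\tilde\Lambda(\omega+th)=\tilde\Lambda(\omega)+o(1)$.

It remains to remove the test charge $\omega$. By Lemma 2(ii) there are vectors $\mathbf e(b)$, for $m(b)=\pm\frac12$, with inner products $\tilde\Lambda(b+b')\chi(b-b')$. They satisfy

$$
\|\mathbf e(\tfrac12\omega+h)-\mathbf e(\tfrac12\omega)\|^2=\tilde\Lambda(\omega+2h)-2\tilde\Lambda(\omega+h)\chi(h)+\tilde\Lambda(\omega)=o(1).
$$

The vector $\mathbf e(-\frac12\omega)$ has squared norm $\tilde\Lambda(-\omega)$, which is tight. Taking the inner product with it gives

$$
\tilde\Lambda(h)\chi(\omega+h)-\tilde\Lambda(0)\chi(\omega)=o(1).
$$

By (2.7), $\chi(\omega+h)=\chi(\omega)+o(1)$. By (5.3), $1/\chi(\omega)$ is tight. With (5.1) we conclude that

$$
\Lambda(h)=1+o(1).\tag{5.11}
$$

This is the hypothesis of macroscopic electrostatics.

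Now $(h,h)\to-\sum t_kt_l\log|\zeta_k-\bar\zeta_l|$. By (2.1) and (5.11), the conditional Laplace transform of the differences $V(\ell\zeta_k)-V(\ell\zeta_1)$ converges in probability, near the origin, to a Gaussian one. Along a subsequence the convergence is almost sure at rational arguments. So the conditional laws, and hence the laws, converge. The limit is the law of the corresponding potential differences for the Gaussian charge density $\Sigma$ with variance (1.3).

By (5.6), the analytic functions $\zeta\mapsto\ell W(\ell\zeta)$ are tight on the upper half plane. We have identified the law of any limit on $\operatorname{Im}\zeta>1$. By analytic continuation, they converge in law on the whole half plane to $\int\Sigma(dx)/(x-\zeta)$.

Finally we use the Helffer–Sjöstrand representation. Let $L\in[\ell,2\ell)$ be a length which makes $j$ exceptional, and pass to a subsequence on which $L/\ell$ converges. Put $\tilde f(x+i\eta)=(f(x)+i\eta f'(x))\psi(\eta)$, where $\psi$ is a smooth cutoff equal to $1$ near $0$. Then $|\bar\partial\tilde f|\le C|\eta|$, and for large $N$

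$$
S_L(f)=\frac1\pi\int_{\mathbb C}\bar\partial\tilde f(\zeta)\,LW(L\zeta)\,d^2\zeta,\qquad W(\bar\zeta)=\overline{W(\zeta)}.
$$

By (5.6), the strip $|\eta|<\epsilon$ contributes at most $C\epsilon$ in $L^1$. The same representation and bound hold for $\Sigma$. Since (1.3) is invariant under dilations, $S_L(f)$ converges in law to the centred Gaussian of variance $\mathcal V(f)$. This contradicts the choice of $j$. ∎

### 5.4 Proof of Theorem 2

(i) Let $\ell\to\infty$ with $\log\ell=o(\sqrt{\log N})$, and put $h=\frac12(\omega_{i\ell}-\omega_{iN/2})$. By (5.2), $v(h)=o(1)$. By (2.7) and (5.3), $1/\chi(\omega_{i\ell}-h)$ is tight. Hence (2.10) and (5.5) show that $\tilde\Psi(\pm h)_+$ is tight.

If $t\to0$, (2.9) now gives $\tilde\Psi(\pm th)\le o(1)$, and then (2.8) gives $\Psi(th)=o(1)$. Take $t$ proportional to $(\log N)^{-1/2}$, and note that $(2h,2h)=\log(N/\ell)+O(1)$. By (2.1),

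$$
\frac{V(i\ell)-V(iN/2)}{\sqrt{\log N}}
$$

converges in law to the centred Gaussian of variance $1/\beta$.

By (5.6), $E|V(0)-V(i\ell)|\le C\log\ell$. Also $E|V(iN/2)|\le C$, because $V$ has mean zero along each horizontal line. Since $V(0)=-\sum q_i\log d(x_i)$, this proves (i).

(ii) Take $\ell=N/2$. The statistic is $(h,\sigma)$ with $h=\int\omega_{x+i\ell}\,\nu(dx)$, where $\nu$ has mass zero and bounded total variation. The number $(h,h)/\beta$ equals (1.4), and $v(h)=o(1)$ by (5.2).

For $|t|\le t_0$, with $t_0$ small, $th$ is a convex combination of the charges in (5.8). By Hölder's inequality the conditional Laplace transforms at $\pm t_0$ are tight. This gives tightness of the conditional laws, and hence of the laws.

Pass to a subsequence and use Skorokhod's representation. We may then suppose that, almost surely, $v(h)\to0$, the conditional laws converge, and so do their Laplace transforms for $|t|<t_0$. Let $\Lambda_\infty(t)=\lim\Lambda(th)$. It is analytic, and $\Lambda_\infty(0)=1$. By Lemma 2(ii), (2.7) and (5.1), the kernel $\Lambda_\infty(t+t')$ is positive semidefinite.

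Widder's theorem [23] states that a continuous function on an open interval with this property is the two-sided Laplace transform of a positive measure. By (2.1), each limiting conditional law is therefore the convolution of the Gaussian of variance (1.4) with a probability measure. Averaging preserves this form. ∎
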